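# Static Stochastic Ground Holding without Scenarios: Forecasts of Nearly Full Order Are No Better Than None in the Worst Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The static stochastic ground holding model of Ball, Hoffman, Odoni and Rifkin summarizes demand by counts per period, but it requires a distribution over complete capacity scenarios. We show that this distribution cannot in general be replaced by its marginals, even those of very high order. Let $T$ be the number of periods and $R>1$ the ratio of airborne to ground delay cost. Never holding a flight costs at most $R$ times the optimum. Suppose a planner is given the exact joint distribution of capacity on every set of $k$ periods, where $k\le c\varepsilon^2T/(R^2\log^5T)$ and $c$ is an absolute constant. If the number of scenarios is unrestricted, this planner cannot guarantee a factor of $(1-\varepsilon)R$. The example has constant demand and only two capacity levels. In the other direction, a dual network program built from the marginals guarantees a factor of $\lceil T/k\rceil$. For fixed $R$ and $\varepsilon$, the lower bound is therefore tight up to the logarithmic factor.

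## 1 Introduction

A ground delay program converts expensive airborne delay into cheaper delay before take-off. It has to be planned before the capacity of the destination airport is known. Richetta and Odoni [1] described this uncertainty by a set of scenarios, each specifying the capacity in every period of the day. Ball, Hoffman, Odoni and Rifkin [2] simplified their model by deciding only the number of arrivals in each period. They proved that the resulting integer program is dual network, and hence easy to solve.

Among the issues left open in [2] is how to obtain the scenario probabilities. It would be a substantial improvement to do without them. A capacity distribution for a single period is much easier to produce than a distribution over entire days. If single periods are not enough, one might add correlations between pairs of periods, or fit a Markov chain, or use higher moments. We ask how far along this sequence one must go.

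An *order-$k$ forecast* is the exact joint distribution of capacity on every set of at most $k$ periods, consecutive or not. Our benchmark is the *passive* plan of [1, 2], which holds no flights. It uses no forecast and costs at most $R$ times the optimum.

This paper makes three contributions. The first two concern an airport with constant demand, two capacity levels and an unrestricted number of scenarios.

1. For $k\le c\varepsilon^2T/(R^2\log^5T)$, no method based on an order-$k$ forecast can guarantee a factor of $(1-\varepsilon)R$ (Theorem 3.6). The method may be randomized and may use unlimited computation.
2. For every $k$, two distributions with the same order-$k$ forecast can have expected airborne delays that differ by a factor of $\Omega(T/(k\log^5T))$ (Corollary 3.8).
3. On every instance, windows of $k$ consecutive periods determine the expected airborne delay within a factor of $\lceil T/k\rceil$. They also yield a plan within that factor of optimal (Theorem 3.9). This simple bound shows that the second result is tight up to the logarithmic factor, as is the first for fixed $R$ and $\varepsilon$.

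Later work on ground holding has constructed scenarios from historical data [3] and protected the plan against perturbations of the scenario distribution [4]. Elsewhere, optimization with partial dependence information has been studied through the price of correlations [5], and in appointment scheduling with marginal moments or covariances [6, 7]. The closest result we know in queueing is due to Hajek and He [8], who showed that inputs with the same mean and autocorrelation can produce very different mean queues. See also [9] on sensitivity to serial dependence and [10] on walks with limited independence. In our example, all statistics agree up to an order nearly equal to the horizon, and the conclusion applies to every plan.

Related questions arise in complexity theory. Distributions with equal $k$-wise marginals are dual to polynomial approximation [11]. Ambainis et al. [12] proved that recognizing balanced strings of length $n$ and depth $O(\log n)$ can take $n^{1-\varepsilon}$ quantum queries. Their recursion loses a constant factor at each level and does not supply distributions with equal marginals.

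Our construction combines three known devices. The first is the tree or wavelet noise used in private counting [13, 14]. The second is the principle, familiar from quantization theory, that a band-limited density keeps its moments when sampled on a lattice [15]. The third is interpolation at the squares, as in Špalek's dual polynomial for OR [16].

Section 2 states the model. Section 3 proves the lower and upper bounds. Section 4 gives two small examples, and Section 5 discusses limitations and open questions.

## 2 Model Formulation

There are $T\ge2$ periods with known demands $D_1,\dots,D_T\in\mathbb Z_+$. The capacity vector $M\in\mathbb Z_+^T$ has a finitely supported distribution $\mu$, whose support points are the scenarios. One period of ground delay costs $1$, and one period of airborne delay costs $R>1$.

A *plan* is a vector $A\in\mathbb Z_+^T$ of planned arrivals such that
$$G_t=\sum_{j\le t}(D_j-A_j)\ge0,\qquad t=1,\dots,T.$$
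Flights remaining after period $T$ land in an uncapacitated period $T+1$. With $G_0=W_0=0$, the airborne queue is
$$W_t=\max\{0,\,W_{t-1}+A_t-M_t\}=\max_{0\le u\le t}\ \sum_{u<j\le t}(A_j-M_j).\tag{1}$$
Write $G(A)=\sum_tG_t$ and $W(A,M)=\sum_tW_t$. The problem of [2] is to minimize
$$\operatorname{cost}_\mu(A)=G(A)+R\,\mathbb E_\mu W(A,M).$$
We denote the minimum by $\mathrm{OPT}(\mu)$.

The passive plan is $A=D$. Its expected airborne delay is $B(\mu)=\mathbb E_\mu W(D,M)$. For every plan and every $u\le t$,
$$\sum_{u<j\le t}(D_j-M_j)=G_t-G_u+\sum_{u<j\le t}(A_j-M_j)\le G_t+W_t.$$
Maximizing over $u$ and summing over $t$ gives
$$G(A)+W(A,M)\ge W(D,M).\tag{2}$$
Thus $\mathrm{OPT}(\mu)\ge B(\mu)$, while the passive plan costs $R\,B(\mu)$.

Two distributions are *$k$-equivalent* if their marginals agree on every set of at most $k$ coordinates. An *order-$k$ planner* receives $D$, $R$ and these marginals of $\mu$. It returns a plan, possibly at random. It has *guarantee* $\rho$, for given $T$ and $R$, if its expected cost is at most $\rho\,\mathrm{OPT}(\mu)$ on every instance. This definition covers methods that use only moments of degree at most $k$, methods that use a Markov chain of order less than $k$ matched to $\mu$, and robust models whose ambiguity sets are defined by such data.

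Our lower bounds use a *two-level airport*. Fix integers $1\le s\le d$ and let
$$D_t=d,\qquad M_t=d-s\,x_t,\qquad x_t\in\{-1,+1\}.$$
For example, $d=45$ and $s=15$ give capacities of 30 and 60. We identify a scenario with its sign vector $x$. The cumulative capacity deficit, in units of $s$, is $S_t=x_1+\dots+x_t$.

Logarithms are to base 2. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For a density or finite measure we use the Fourier transform $\hat f(u)=\int e^{\mathrm i\langle u,y\rangle}f(dy)$. For a random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. A Schwartz function is a smooth function that decays, along with all its derivatives, faster than every power.

## 3 Theoretical Results

In this section we construct two $k$-equivalent distributions. Under the first, capacity keeps up with demand. Under the second, it falls behind at a steady and predictable rate. Ground holding is wasteful in the first case and removes almost all airborne delay in the second.

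Given a tolerance $h$, we say that $x$ *follows slope* $\lambda$ if $|S_t-\lambda t|\le h$ for all $0\le t\le T$.

**Theorem 3.1** *Let $1\le k\le T$ and $0<\delta\le1$. There are numbers $h$ and $\gamma$ with*
$$0<h\le C\log^3T,\qquad \frac{c\,\delta}{k\log^2T}\le\gamma\le1,$$
*and $k$-equivalent distributions $\mu_0,\mu_1$ on $\{-1,+1\}^T$ such that:*

*(a) under $\mu_0$, with probability at least $1-2/T$, $x$ follows some slope $\lambda\le0$;*

*(b) under $\mu_1$, with probability at least $1-2/T$, $x$ follows some slope $\lambda\le\gamma$;*

*(c) under $\mu_1$, with probability at least $1-\delta-1/T$, $x$ follows slope $\gamma$.*

The idea is to add noise to a constant drift $\alpha$. The noise has small partial sums, and it makes every $k$-wise marginal a function of $\alpha$ with frequencies in $[-k,k]$. We then choose two distributions for $\alpha$ that these frequencies cannot distinguish. Four lemmas carry this out.

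**Lemma 3.2** *For every even $p\ge2$ there is a real random variable $\eta$ with a Schwartz density $f$ such that $\hat f$ vanishes outside $[-1,1]$ and $\|\eta\|_p\le Cp$.*

PROOF: Fix a smooth, even, nonnegative function $\psi\not\equiv0$ supported in $[-1/4,1/4]$, and put $f_0=\hat\psi^{\,2}$. Then $f_0$ is a nonnegative Schwartz function, $f_0(0)>0$, and $\hat f_0$ is supported in $[-1/2,1/2]$. Let
$$r(y)=\left(\frac{\sin(y/(2p))}{y/(2p)}\right)^{p}\ge0.$$
This is the characteristic function of a sum of $p$ independent uniform variables on $[-1/(2p),1/(2p)]$. Hence $f_0r$ is a Schwartz function whose transform is supported in $[-1,1]$.

For $|y|\le1$ we have $r(y)\ge(1-1/(24p^2))^p\ge1/2$. Therefore $\int f_0r\ge c$, uniformly in $p$. Set $f=f_0r/\int f_0r$. Since $y^pr(y)\le(2p)^p$, we obtain $\int y^pf(y)\,dy\le C(2p)^p$. □

**Lemma 3.3** *Let $n=2^\ell$ with $\ell\ge1$, and let $p\ge2$ be even. There is a random vector $Y\in\mathbb R^n$ with a Schwartz density $g$ such that $\hat g$ vanishes outside $[-1,1]^n$ and, for every $t\le n$,*
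$$\|Y_t\|_p\le Cp,\qquad \|Y_1+\dots+Y_t\|_p\le Cp\,\ell^2.\tag{3}$$

PROOF: For each dyadic interval $I\subseteq\{1,\dots,n\}$ of length $2^j$, $1\le j\le\ell$, define a vector $v_I$ of *level* $j$. It equals $2^{-j}$ on the left half of $I$, equals $-2^{-j}$ on the right half, and is zero elsewhere. Add the constant vector $v_*=2^{-\ell}\mathbf 1$, with level $\ell+1$. These $n$ vectors form an orthogonal basis. Write $j(v)$ for the level of $v$, and put
$$\beta_j=\frac14\left(\frac1{\ell+1}+\frac1{j^2}\right).$$
Then $\sum_{j=1}^{\ell+1}\beta_j<1$ and $1/\beta_j\le4\min\{\ell+1,j^2\}$.

Take independent copies $\eta_v$ of the variable in Lemma 3.2 and set
$$Y=\sum_v\frac{\eta_v}{\beta_{j(v)}}\,v.$$
As an invertible linear image of $(\eta_v)$, the vector $Y$ has a Schwartz density $g$, and
$$\hat g(u)=\prod_v\hat f\big(\langle u,v\rangle/\beta_{j(v)}\big).$$

Suppose $\hat g(u)\ne0$. Then $|\langle u,v\rangle|\le\beta_{j(v)}$ for every $v$. The mean of all coordinates of $u$ is $\langle u,v_*\rangle$. Passing from a dyadic interval $I$ to one of its halves changes the mean by $\pm\langle u,v_I\rangle$. Descending to a single coordinate gives $|u_t|\le\sum_j\beta_j<1$.

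At each level $j$, exactly one basis vector is nonzero in coordinate $t$, and that entry has absolute value at most $2^{1-j}$. By Minkowski's inequality,
$$\|Y_t\|_p\le \|\eta\|_p\sum_j4j^2\,2^{1-j}\le Cp.$$
Likewise, at each level at most one basis vector has a nonzero sum over $\{1,\dots,t\}$, and that sum has absolute value at most 1. Hence $\|Y_1+\dots+Y_t\|_p\le4(\ell+1)^2\|\eta\|_p$. □

Capacities must be integers. Rounding the coordinates independently would spoil the bound on partial sums, so we instead sample the density on the integer lattice.

**Lemma 3.4** *Let $g$ be as in Lemma 3.3. For $\alpha\in\mathbb R$ and $z\in\mathbb Z^n$, put $\nu_\alpha(z)=g(z-\alpha\mathbf 1)$.*

*(a) Each $\nu_\alpha$ is a probability distribution. If $Z\sim\nu_\alpha$, then (3) holds with $Z-\alpha\mathbf 1$ in place of $Y$.*

*(b) If $\pi_0,\pi_1$ are probability measures on $\mathbb R$ with $\hat\pi_0=\hat\pi_1$ on $[-k,k]$, then $\int\nu_\alpha\,\pi_0(d\alpha)$ and $\int\nu_\alpha\,\pi_1(d\alpha)$ are $k$-equivalent.*

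PROOF: The Poisson summation formula states that $\sum_{z\in\mathbb Z^n}F(z)=\sum_{w\in\mathbb Z^n}\hat F(2\pi w)$ for every Schwartz function $F$. Apply it to $F(y)=g(y-\alpha\mathbf 1)e^{\mathrm i\langle u,y\rangle}$ with $u\in[-\pi,\pi]^n$. Here
$$\hat F(2\pi w)=e^{\mathrm i\alpha\langle u+2\pi w,\mathbf 1\rangle}\,\hat g(u+2\pi w).$$
For $w\ne0$, some coordinate of $u+2\pi w$ has absolute value at least $\pi>1$, so the term vanishes. Thus
$$\sum_z\nu_\alpha(z)e^{\mathrm i\langle u,z\rangle}=e^{\mathrm i\alpha(u_1+\dots+u_n)}\,\hat g(u),\qquad u\in[-\pi,\pi]^n.\tag{4}$$

Taking $u=0$ shows that $\nu_\alpha$ has mass 1. By (4), $Z-\alpha\mathbf 1$ and $Y$ have the same characteristic function near the origin. Both have finite moments of all orders, so their mixed moments agree. Since $p$ is even, the $p$th powers of the norms in (3) are expectations of polynomials. This proves (a).

By (4), the two mixtures in (b) have characteristic functions $\hat g(u)\hat\pi_0(\sum_tu_t)$ and $\hat g(u)\hat\pi_1(\sum_tu_t)$ on $[-\pi,\pi]^n$. Let $u$ be supported on a set $U$ of at most $k$ coordinates. Either $\hat g(u)=0$, or every $|u_t|\le1$ and hence $|\sum_tu_t|\le k$. In both cases the characteristic functions agree at $u$. A distribution on $\mathbb Z^U$ is determined by its characteristic function on $[-\pi,\pi]^U$, so the marginals on $U$ agree. □

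The next lemma uses two classical facts.

- *The Hermite–Genocchi formula* [17]. For distinct real nodes $y_0,\dots,y_q$, there is a random variable $\zeta$ in their convex hull such that every smooth $F$ satisfies
$$\sum_j\frac{F(y_j)}{\prod_{r\ne j}(y_j-y_r)}=\frac{\mathbb E\,F^{(q)}(\zeta)}{q!}.$$
The left side is the *divided difference* of $F$.
- *Bernstein's inequality in $L^1$* [18, Chapter 11]. If $\varphi$ is a Schwartz function and $\hat\varphi$ is supported in $[-\omega,\omega]$, then $\int|\varphi'|\le\omega\int|\varphi|$.

**Lemma 3.5** *Let $m,k\ge1$ be integers and $0<\delta\le1$. There are a number $a$ with $c\delta/(mk)\le a\le1$ and probability measures $\pi_0,\pi_1$ on $\mathbb R$ such that $\hat\pi_0=\hat\pi_1$ on $[-k,k]$ and*
$$\pi_0([-m,0])\ge1-2^{-m},\qquad \pi_1([-m,0]\cup\{a\})\ge1-2^{-m},\qquad \pi_1(\{a\})\ge1-\delta.$$

PROOF: It suffices to treat $k=1$, since dividing the random variables by $k$ gives the general case. Fix a real Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-1,1]$ and $\hat\varphi=0$ outside $[-2,2]$. Put
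$$\Phi=\int|\varphi|,\qquad \theta=\frac{\delta}{7+\Phi},\qquad J=\frac1{4m},\qquad a=\theta J.$$
Let $\Pi=\prod_{j=1}^m(1+\theta/j^2)$, and note that $\Pi\le e^{2\theta}\le2$.

Consider the $m+2$ nodes $a,\,0,\,-J,\,-4J,\dots,-m^2J$. Let $\tau$ be the signed measure on these nodes that represents their divided difference, multiplied by
$$N=a\prod_{j=1}^m(a+Jj^2)=a\,\Pi\,J^m(m!)^2.$$
Then $\tau(\{a\})=1$ and $\tau(\{0\})=-\Pi<0$. For $1\le j\le m$,
$$|\tau(\{-Jj^2\})|=\frac{\theta}{j^2}\prod_{\substack{1\le r\le m\\ r\ne j}}\left(1+\frac\theta{r^2}\right)\frac{r^2}{|r^2-j^2|}\le\frac{\theta\,\Pi}{j^2}\cdot\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le\frac{4\theta}{j^2}.$$
So the negative nodes, which lie in $[-m,0)$, carry total absolute weight at most $7\theta$.

Apply the Hermite–Genocchi formula to $y\mapsto\varphi(z-y)$ and integrate the absolute value over $z$. Using Bernstein's inequality $m+1$ times, and then $m!\le m^m$, we get
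$$\int|\tau*\varphi|\le\frac{N\,2^{m+1}\Phi}{(m+1)!}\le4a\Phi\,(2Jm)^m\le\theta\Phi\,2^{-m}\le2^{-m}.\tag{5}$$

Let $\sigma$ be $\tau$ minus the measure with density $\tau*\varphi$. Then $\hat\sigma=\hat\tau\,(1-\hat\varphi)$ vanishes on $[-1,1]$. In particular $\sigma$ has total mass zero, so its positive and negative parts have the same mass $\kappa$. The atom at $a$ has weight 1 and the atom at $0$ is negative. Therefore
$$1\le\kappa\le1+7\theta+\theta\Phi=1+\delta.$$

Set $\pi_1=\sigma^+/\kappa$ and $\pi_0=\sigma^-/\kappa$. Their transforms agree on $[-1,1]$. Also $\pi_1(\{a\})=1/\kappa\ge1-\delta$ and $\pi_0(\{a\})=0$. By (5), each has mass at most $2^{-m}$ away from the nodes. □

PROOF OF THEOREM 3.1: Take $\ell=m=\lceil\log T\rceil$, $n=2^\ell$ and $p=2\ell+2$. Let $Z\sim\nu_\alpha$. By Lemma 3.4(a) and Markov's inequality, there is an absolute constant $C_1$ such that each of the $2n$ inequalities
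$$|Z_j-\alpha|\le C_1\ell,\qquad |Z_1+\dots+Z_j-j\alpha|\le C_1\ell^3\qquad(1\le j\le n)\tag{6}$$
fails with probability at most $2^{-p}$. Hence, for every $\alpha$, all of them hold with probability at least $1-2n2^{-p}\ge1-1/T$.

Let $b=\lceil(C_1+1)\ell\rceil$. Truncate each $Z_j$ to $[-b,b]$, obtaining $Z_j'$. Encode it as a block of $2b$ signs, consisting of $b+Z_j'$ plus signs followed by $b-Z_j'$ minus signs. Concatenate the blocks and let $x$ be the first $T$ signs.

Let $\mu_0$ and $\mu_1$ be the distributions of $x$ when $\alpha$ is drawn from the measures $\pi_0$ and $\pi_1$ of Lemma 3.5. Any $k$ periods meet at most $k$ blocks, and each block is a function of one coordinate of $Z$. By Lemma 3.4(b), $\mu_0$ and $\mu_1$ are $k$-equivalent.

Suppose that $|\alpha|\le\ell$ and (6) holds. Then no truncation occurs, and block $j$ sums to $2Z_j$. Writing $t=2bj+r$ with $0\le r<2b$, we obtain
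$$|S_t-\alpha t/b|\le2C_1\ell^3+r\,(1+|\alpha|/b)\le2C_1\ell^3+4b.$$
Define $h=2C_1\ell^3+4b$. Then $x$ follows slope $\alpha/b$. With $\gamma=a/b$, statements (a), (b) and (c) follow from the three estimates of Lemma 3.5, since $2^{-m}\le1/T$. □

We now turn to ground holding.

**Theorem 3.6** *There is an absolute constant $c_0>0$ with the following property. Let $R>1$, $0<\varepsilon<1$ and*
$$1\le k\le\frac{c_0\,\varepsilon^2\,T}{R^2\log^5T}.$$
*For every two-level airport there are $k$-equivalent distributions $\mu_0,\mu_1$ such that every plan, deterministic or random, has expected cost greater than $(1-\varepsilon)R\cdot\mathrm{OPT}(\mu)$ for at least one $\mu\in\{\mu_0,\mu_1\}$. In particular, no order-$k$ planner has guarantee $(1-\varepsilon)R$.*

PROOF: We first derive estimates that hold for all $k$ and $\delta$ in Theorem 3.1. Put
$$\Gamma=s\gamma\,\frac{T(T+1)}2,\qquad H=sT(2h+3).$$
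The bounds on $h$ and $\gamma$ give
$$\frac\Gamma H\ge\frac{c\,\delta\,T}{k\log^5T}.\tag{7}$$

For $\lambda\in\{0,\gamma\}$, let $A^\lambda$ be the plan with $G_t=s\lfloor\lambda t\rfloor$. It is feasible because $A_t^\lambda\in\{d-s,d\}$. The plan $A^0$ is the passive plan, and $G(A^\gamma)\le\Gamma$. If $x$ follows a slope that is at most $\lambda$, then for all $u\le t$,
$$\sum_{u<j\le t}(A^\lambda_j-M_j)=s\big(S_t-S_u-\lfloor\lambda t\rfloor+\lfloor\lambda u\rfloor\big)\le s(2h+1).$$
By (1), $W(A^\lambda,M)\le sT(2h+1)$ in that case. In every scenario, $W(A^\lambda,M)\le sT^2$. Parts (a) and (b) of Theorem 3.1 now give
$$B(\mu_0)\le H,\qquad \operatorname{cost}_{\mu_0}(A^0)\le RH,\qquad \operatorname{cost}_{\mu_1}(A^\gamma)\le\Gamma+RH.\tag{8}$$

If $x$ follows slope $\gamma$, then taking $u=0$ in (1) gives $W(D,M)\ge\Gamma-sTh$. By part (c) and the inequality $\Gamma/T\le sT$,
$$B(\mu_1)\ge(1-\delta-1/T)\Gamma-sTh\ge(1-\delta)\Gamma-H.\tag{9}$$

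Now take $\delta=\varepsilon/4$. If $c_0$ is small enough, (7) and the hypothesis on $k$ imply $R^2H\le\delta\Gamma$. Consider any random plan, and let $\bar G$ be its expected ground delay.

*Case 1: $\bar G>R^2H$.* Under $\mu_0$ the expected cost is at least $\bar G$. By (8), this exceeds $R\operatorname{cost}_{\mu_0}(A^0)$.

*Case 2: $\bar G\le R^2H$.* By (2) and (9), the expected cost under $\mu_1$ is at least
$$R\big(B(\mu_1)-\bar G\big)\ge R\big((1-\delta)\Gamma-H-R^2H\big)\ge R(1-3\delta)\Gamma.$$
By (8), $\operatorname{cost}_{\mu_1}(A^\gamma)\le(1+\delta)\Gamma$. Since $1-3\delta>(1-4\delta)(1+\delta)$, the expected cost exceeds $(1-\varepsilon)R\operatorname{cost}_{\mu_1}(A^\gamma)$.

Finally, an order-$k$ planner receives the same input under $\mu_0$ and $\mu_1$, so its plan has the same distribution under both. □

The proof does not use the integrality of the plan, so the theorem also holds for fractional plans. The first corollary removes the restriction on $k$ and $R$.

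**Corollary 3.7** *For all $R>1$ and $1\le k\le T$, the guarantee of an order-$k$ planner is at least*
$$\frac12\min\left\{R,\ \sqrt{\frac{c_0T}{4k\log^5T}}\right\},$$
*even on two-level airports.*

PROOF: Let $R'$ be the minimum in the statement. Every guarantee is at least 1, so assume $R'>2$. Apply Theorem 3.6 with cost ratio $R'$ and $\varepsilon=1/2$.

Modify each of the two distributions by using it with probability $R'/R$ and otherwise using the scenario $M\equiv d+s$. The new distributions are $k$-equivalent. The cost of any plan with ratio $R$ under a new distribution is at least its cost with ratio $R'$ under the old one. Equality holds for $A^0$ and $A^\gamma$, which incur no airborne delay in the added scenario. The comparisons in Cases 1 and 2 therefore remain valid with the factor $R'/2$. □

**Corollary 3.8** *For all $1\le k\le T$, every two-level airport has $k$-equivalent distributions $\mu_0,\mu_1$ with $B(\mu_1)>0$ and*
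$$B(\mu_1)\ge\frac{c\,T}{k\log^5T}\,B(\mu_0).$$

PROOF: Take $\delta=1/4$. If $\Gamma\ge4H$, then (9) gives $B(\mu_1)\ge\Gamma/2$, and the claim follows from (7) and (8). Otherwise (7) bounds $T/(k\log^5T)$ by an absolute constant. For small enough $c$, we may then let both distributions be concentrated on $M\equiv d-s$. □

We next show that these bounds are close to the truth.

**Theorem 3.9** *For arbitrary demands and capacities, the marginals on windows of at most $k$ consecutive periods determine $\mathbb E_\mu W(A,M)$ within a factor of $\lceil T/k\rceil$, for every plan $A$. A dual network program built from these marginals yields a plan of cost at most $\lceil T/k\rceil\,\mathrm{OPT}(\mu)$.*

PROOF: Let $V_t$ be the maximum in (1) restricted to $u\ge\max\{0,t-k\}$, and let $V=\sum_tV_t$. The window marginals determine $\mathbb E_\mu V$. Clearly $V_t\le W_t$, with equality for $t\le k$. For $t>k$, splitting a longer sum in (1) at $t-k$ gives $W_t\le V_t+W_{t-k}$. Iterating and summing over $t$ counts each $V_j$ at most $\lceil T/k\rceil$ times. Thus
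$$V\le W\le\lceil T/k\rceil\,V.$$
A plan minimizing $G+R\,\mathbb E_\mu V$ therefore has the stated cost.

To find such a plan, use the cumulative variables $X_t=A_1+\dots+A_t$, with $X_0=0$ and $X_{t-1}\le X_t\le\sum_{j\le t}D_j$. For each capacity pattern $y$ of positive probability on the window ending at $t$, introduce a variable $L_{t,y}$ with
$$L_{t,y}-X_u\le\sum_{u<j\le t}y_j,\qquad \max\{0,t-k\}\le u\le t.$$
The least feasible value of $X_t-L_{t,y}$ is the value of $V_t$ under $y$, so the objective is linear in these variables. Every constraint bounds a variable, or a difference of two variables, by an integer. The program is therefore dual network and has an integral optimal solution. □

The example in Theorem 3.6 has a large number of scenarios. The following standard observation shows that every such example must.

**Proposition 3.10** *If two distinct distributions are $k$-equivalent, one of them has at least $2^k$ scenarios.*

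PROOF: We show by induction that a nonzero signed measure whose marginals of order at most $k$ vanish has at least $2^{k+1}$ support points. For $k=0$ the total mass is zero, so there are at least two points. For $k\ge1$, choose a coordinate on which two support points differ. Restricting the measure to either of the two values gives a nonzero measure whose marginals of order at most $k-1$ vanish. These restrictions have disjoint supports, each of size at least $2^k$. Now apply this to the difference of the two distributions. □

## 4 Examples

The lower bounds of Section 3 are asymptotic. We give two examples that can be checked by hand. In both, $D_t=d\ge1$ and $M_t=d-z_t$, where $z_t=0$ unless stated otherwise.

The first shows that the delay estimate in Theorem 3.9 is sharp for consecutive windows, apart from rounding. Let $k<T$. Under $\mu_0$, the pair $(z_1,z_{k+1})$ equals $(1,-1)$ or $(0,0)$ with equal probability. Under $\mu_1$, it equals $(1,0)$ or $(0,-1)$ with equal probability. No window of $k$ periods contains both period 1 and period $k+1$, so all window marginals agree. Yet $B(\mu_0)=k/2$ and $B(\mu_1)=T/2$. A single pairwise correlation exposes this example. The work in Section 3 is needed to defeat all sets of $k$ periods at once.

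The second example defeats all pairs. We take $T=48$ and $R=25$, the largest values of these parameters in the experiments of [2]. Table 1 lists four equally likely scenarios for each distribution.

| $(z_1,z_2,z_3)$ under $\mu_0$ | $W(D,M)$ | $(z_1,z_2,z_3)$ under $\mu_1$ | $W(D,M)$ |
|---|---|---|---|
| $(0,0,0)$ | 0 | $(1,0,0)$ | 48 |
| $(1,-1,0)$ | 1 | $(0,-1,0)$ | 0 |
| $(1,0,-1)$ | 2 | $(0,0,-1)$ | 0 |
| $(0,-1,-1)$ | 0 | $(1,-1,-1)$ | 1 |

Table 1: Two distributions with the same order-2 forecast

Under both distributions, any two of $z_1,z_2,z_3$ are uniform on their four possible values. The expected passive delays are $3/4$ and $49/4$.

Under $\mu_0$ the passive plan costs $18.75$. Under $\mu_1$ the plan with $G_t=1$ for all $t$ has no airborne delay and costs $48$. Now consider any plan, with expected ground delay $\bar G$. If $\bar G\ge38$, it costs more than twice the optimum under $\mu_0$. If $\bar G<38$, apply (2) to the scenario $(1,0,0)$. The cost under $\mu_1$ is then at least
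$$\bar G+\tfrac{25}{4}(48-\bar G)>100,$$
which is again more than twice the optimum. Exact knowledge of all pairwise distributions therefore cannot guarantee a factor of 2 at this size.

## 5 Conclusion

The model of [2] aggregates demand without loss. We have shown that its capacity input admits no comparable reduction to marginals. For a fixed cost ratio and an unrestricted number of scenarios, any fixed improvement over the guarantee of the passive plan requires a forecast of order $\Omega(T/\log^5T)$.

Several points remain:

- **Scope.** Theorem 3.6 is a worst-case result, and it does not apply at horizons as short as 48 periods. It does not rule out low-order forecasts when the weather is known to have additional structure, such as few scenarios or a true Markov property. Nor does it apply to methods that use samples of entire days.
- **The logarithmic factor.** We do not claim that the exponent 5 is best possible. We do not know whether the theorem holds for $k$ equal to a constant fraction of $T$, with the fraction depending on $R$ and $\varepsilon$.
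- **Large cost ratios.** Up to constant and logarithmic factors, the best guarantee of an order-$k$ planner lies between $\min\{R,\sqrt{T/k}\}$ and $\min\{R,T/k\}$. Its value when $R$ exceeds $\sqrt{T/k}$ is not determined here.

Finally, Corollary 3.8 concerns only the recursion (1). It therefore applies equally to the mean content of a discrete-time queue, and to the mean stock of a lost-sales inventory with constant replenishment and two demand levels.
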